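\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\bm{M}}
\newcommand{\m}{\bm{m}}
\newcommand{\hU}{\hat{U}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short proof of mediation effect identification\\ with a surrogate confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many mediators share a latent confounder, one may try to adjust for a surrogate computed from the treatment and the mediators. The main theorem of Yuan and Qu asserts that this adjustment identifies the average direct and mediation effects. We give a short proof of their formulas based on one change of measure. It needs neither sequential ignorability given the surrogate nor their additive model for the mediators. If their consistency assumption refers to a single recovery function, and overlap holds within treatment arms, we obtain their full conclusion. If the recovery function may vary with the factor model, as their wording permits, the theorem is false. For that case we prove a corrected theorem, under the condition that intervening on the treatment preserves the joint distribution of surrogate and covariates, and we show that this condition is necessary.

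\medskip
\noindent\textbf{Key words:} Causal identification, Change of measure, Latent confounder, Mediation analysis, Overlap
\end{abstract}

\section{Introduction}

Mediation analysis splits the effect of a treatment into a part carried by intermediate variables and a direct part. Under sequential ignorability given observed covariates, the mediation formula identifies both parts \cite{IKY}. When a confounder is latent, the formula can no longer be evaluated.

Yuan and Qu \cite{YQ} consider mediators that are independent given the treatment, the covariates and a shared latent confounder. Their Theorem~5.1 states that the mediation formula remains valid when the confounder is replaced by a surrogate from a factor model. Their route first transfers sequential ignorability to the surrogate (their Lemma~5.1). It then uses additive models for the outcome and the mediators to compensate for the loss of overlap.

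This approach descends from the deconfounder of Wang and Blei \cite{WB19}, whose Theorem~6 has a similar additivity condition. Its difficulties with identification and overlap are discussed in \cite{DA,IJ,OST}. In particular, \cite{OST} points out that the adjustment formula evaluates a regression at arguments that never occur. In \cite{WB20}, ignorability given the surrogate is obtained by assuming that a single function recovers every admissible latent variable. A measure-theoretic treatment with infinitely many causes is given in \cite{AH}, and different identification conditions for parallel mediators are studied in \cite{SLHL}.

We avoid the transfer of ignorability. Conditioning on a treatment arm reweights the potential mediators by the propensity score. Within that arm the score is a function of the covariates and the surrogate, so it cancels when we condition on them. The formulas then follow by adding two expectations. The proof uses only elementary properties of conditional distributions and invokes no identification theorem. The supplement of \cite{YQ} was not available to us, so our comparison is with the route described in the main text of the arXiv version. We know of no other proof.

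The statement itself needs care. In its widest reading Theorem~5.1 of \cite{YQ} is false, so we do not prove it in that reading. We prove it in the single-function reading of \cite{WB20}, with overlap taken within arms as in \cite{IKY}. For general surrogates we find the exact condition that is missing, and we specify which versions of the regression may be used.

Section~2 fixes the notation and recalls the claim. Section~3 states the results, Section~4 gives counterexamples, and Section~5 concludes. All results of Section~3 are proved in the Supplementary Materials at the end of this paper.

\section{Background and Notation}

Let $T\in\{0,1\}$ be the treatment, $X\in\mathbb{R}^p$ the covariates and $U$ the latent confounder. The mediators $\M=(M^{(1)},M^{(2)},\dots)$ take values in a closed set $\mathcal{M}\subseteq\mathbb{R}^k$, where $2\le k\le\infty$ and $\mathbb{R}^k$ has the product topology. As in \cite{AH}, the case $k=\infty$ represents the limit of many mediators. All variables take values in standard Borel spaces, and $\sigma$-algebras are compared up to null sets.

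The potential mediators and outcomes are $\M(s)$ and $Y(t,\m)$, and we observe $\M=\M(T)$ and $Y=Y(T,\M)$. To substitute a random value for $\m$, we write $Y(t,\m)=y(t,\m,\xi_t)$, with $y$ jointly measurable and $\xi_t$ a random element. Independence statements about $Y(t,\cdot)$ refer to $\xi_t$. In the structural model (6) of \cite{YQ}, one can take $\xi_t=(X,U,\epsilon_Y)$. With $\theta(t,s)=\E\,Y(t,\M(s))$, the average mediation, direct and total effects are
\[
\delta(t)=\theta(t,1)-\theta(t,0),\qquad \zeta(t)=\theta(1,t)-\theta(0,t),\qquad \tau=\theta(1,1)-\theta(0,0).
\]
The identity $\tau=\delta(t)+\zeta(1-t)$ is immediate.

A \emph{surrogate} is a variable $\hU$ such that the mediators are mutually independent given $(T,X,\hU)$. Condition~(1) of \cite[Theorem~5.1]{YQ} requires continuous functions $f_1,\dots,f_4$ such that
\begin{align}
\E\{Y(t,\m)\mid X=x,U=u\}&=f_1(t,\m,x)+f_2(u),\label{add1}\\
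\E(Y\mid T=t,\M=\m,X=x,\hU=u)&=f_3(t,\m,x)+f_4(u).\label{add2}
\end{align}
Here \eqref{add1} is an identity in $(t,\m)$ at almost every $(x,u)$, and \eqref{add2} says that $f_3+f_4$ is a version of the regression of $Y$ on $(T,\M,X,\hU)$. We take $Y(t,\M(s))$ and $f_2(U)$ to be integrable. Their condition~(2) is the additive mediator model
\begin{equation}\label{addM}
M^{(j)}=f_{M^{(j)}}(T,X)+g_{M^{(j)}}(U)+\epsilon^{(j)}_M .
\end{equation}
Our proofs do not use \eqref{addM}, and our counterexamples satisfy it.

Let $F^{(s)}_{x,u}$ be the conditional distribution of $\M$ given $T=s$, $X=x$, $\hU=u$. For a version $\rho$ of the regression, put
\[
\Psi_\rho(t,s)=\int\Big\{\int \rho(t,\m,x,u)\,\dd F^{(s)}_{x,u}(\m)\Big\}\,\dd F_{X,\hU}(x,u).
\]
The conclusion of \cite[Theorem~5.1]{YQ} is
\begin{equation}\label{claim}
\delta(t)=\Psi_\rho(t,1)-\Psi_\rho(t,0),\qquad \zeta(t)=\Psi_\rho(1,t)-\Psi_\rho(0,t),\qquad t=0,1.
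\end{equation}
Their factor model (14)--(15) draws $\hU$ from a distribution that does not depend on $X$. Then $\dd F_{X,\hU}$ is the product $\dd F_X\,\dd F_{\hU}$ printed in their formulas. We do not need this independence.

\section{Theoretical Results}

We begin with the three assumptions of \cite{YQ}, in the form in which we use them.

\begin{assumption}[Mediator-sharing confounder]\label{A1}
(a) The mediators are mutually independent given $(T,X,U)$, and $\sigma(T,X,U)$ is the smallest such $\sigma$-algebra: it is contained in $\sigma(T,X,\hU)$ for every surrogate $\hU$.

(b) For all $s,t$, we have $(\xi_t,\M(s))\perp T\mid X,U$ and $\xi_t\perp\M(s)\mid T,X,U$.
\end{assumption}

\begin{assumption}[Overlap]\label{A2}
For $s=0,1$, almost surely, (a) $e_s(X,U):=\PP(T=s\mid X,U)>0$, and (b) the distribution of $\M$ given $(T=s,X,U)$ has support $\mathcal{M}$.
\end{assumption}

Part (b) is used only in Corollary~\ref{cor}. Full support is weaker than a positive density or mass function, and it makes sense for $k=\infty$. We impose it within each arm, as does \cite{IKY}, which \cite{YQ} cites for this assumption. The display in \cite{YQ} omits the conditioning on $T$, and Section~4.2 shows that this pooled form is insufficient.

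\begin{assumption}[Consistent surrogate confounder]\label{A3}
Both $U$ and $\hU$ are almost surely measurable functions of $(T,\M)$. We write $\hU=f(T,\M)$.
\end{assumption}

This is the population limit of the consistency that \cite{YQ} requires of all latent variables making the mediators independent, $U$ among them. If a single function $f$ serves for all of them, as in \cite{WB20}, then $\hU=U$. However, \cite{YQ} lets $f$ depend on the factor model and allows $\hU\neq U$. We treat both readings together.

The surrogate is computed from post-treatment variables, so it has potential values
\[
\hU(s)=f(s,\M(s)),\qquad s=0,1.
\]
Studying an adjustment variable through its potential values, and asking that treatment leave it unaffected, goes back to Rosenbaum \cite{Ro}. We call $\hU$ \emph{stable} if
\begin{equation}\label{stable}
(X,\hU(s))\ \text{has the same distribution as}\ (X,\hU),\qquad s=0,1.
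\end{equation}
This is a weak way of saying that $\hU$ is a pre-treatment variable. It holds, for example, if $\hU(0)=\hU(1)$. The following lemma does not require it.

\begin{lemma}\label{lem}
Under Assumptions~\ref{A1}, \ref{A2}(a) and \ref{A3}, there is a measurable function $\varphi$ such that, for $s=0,1$, $U=\varphi(s,X,\hU(s))$ almost surely. Moreover, $F^{(s)}$ is the conditional distribution of $\M(s)$ given $(X,\hU(s))$.
\end{lemma}

The inner integral in $\Psi_\rho(t,s)$ is therefore a conditional expectation given $(X,\hU(s))$. Stability says that the outer integral averages it over the right distribution.

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{A1}, \ref{A2}(a), \ref{A3} and conditions \eqref{add1}--\eqref{add2} hold, and that $\hU$ is stable.
\begin{enumerate}
\item[(a)] The function $r(t,\m,x,u)=f_1(t,\m,x)+f_2(\varphi(t,x,u))$ is a version of the regression, and \eqref{claim} holds with $\rho=r$.
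\item[(b)] With $\rho=f_3+f_4$, we have $\tau=\Psi_\rho(1,1)-\Psi_\rho(0,0)$. If $F^{(0)}_{x,u}$ and $F^{(1)}_{x,u}$ have the same support for almost every $(x,u)$, then \eqref{claim} holds with this $\rho$ as well.
\end{enumerate}
\end{theorem}

The support condition in (b) says that \eqref{claim} evaluates the regression only at mediator values that can occur. Without it, different continuous additive versions can give different right-hand sides, which is the difficulty raised in \cite{OST}. In the principal cases it need not be assumed.

\begin{corollary}\label{cor}
Under Assumptions~\ref{A1}--\ref{A3} and conditions \eqref{add1}--\eqref{add2}, the formulas \eqref{claim} hold with $\rho=f_3+f_4$ in each of the following cases:
\begin{enumerate}
\item[(i)] a single function recovers both $U$ and $\hU$, or more generally $\sigma(X,\hU)=\sigma(X,U)$;
\item[(ii)] $\hU$ is stable, $k=\infty$, and $f(t,\m)$ is unchanged when finitely many coordinates of $\m\in\mathbb{R}^\infty$ are altered;
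\item[(iii)] $\hU$ is stable and takes finitely many values, and $\mathcal{M}$ is connected.
\end{enumerate}
\end{corollary}

Case (i) is Theorem~5.1 of \cite{YQ} in the single-function reading, without its condition~(2). Cases (ii) and (iii) correspond to two settings offered there in support of Assumption~\ref{A3}: factor scores that average over many mediators, and finitely many latent subgroups. Finally, stability cannot be weakened in any theorem that covers all additive outcome models.

\begin{theorem}\label{nec}
Let $(X,U,T,\M(0),\M(1))$ and a surrogate $\hU$ satisfy Assumptions~\ref{A1}, \ref{A2}(a) and \ref{A3}. Suppose that $\PP(T=s\mid X,\hU)>0$ for $s=0,1$, so that both $F^{(s)}$ are defined almost everywhere. If \eqref{claim} holds for every outcome $Y(t,\m)=t\,\psi(\m,X)$ with $\psi$ bounded and continuous, and with $\rho=t\,\psi(\m,x)$, then $\hU$ is stable.
\end{theorem}

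\section{Counterexamples}

The examples have no covariates. In each of them $(T,\M)$ generates the whole probability space, so Assumption~\ref{A3} holds for every latent variable.

\subsection{Linear Gaussian factor model}

Let $T\sim\text{Bern}(1/2)$ and $Z,\epsilon_1,\epsilon_2,\dots\sim N(0,1)$ be independent. For $c\in\mathbb{R}$, define
\[
U=Z-cT,\qquad M^{(j)}(t)=ct+U+\epsilon_j,\qquad Y(t,\m)=ct+m_1+U.
\]
In causal order, one draws $U$ from $\frac12N(0,1)+\frac12N(-c,1)$, then $T$ with log-odds $-cU-c^2/2$, and then the errors independently. Thus $U$ is a pre-treatment variable, and $\delta(t)=\zeta(t)=c$. The observed variables are
\begin{equation}\label{obs}
T,\qquad M^{(j)}=Z+\epsilon_j,\qquad Y=M^{(1)}+Z.
\end{equation}

Assumptions~\ref{A1}(b) and \ref{A2} hold because the log-odds are finite and the Gaussian errors are independent of $(T,U)$. For Assumption~\ref{A1}(a), note that $Z=\lim_n n^{-1}\sum_{j\le n}M^{(j)}$ is a tail function of the mediators. By Kolmogorov's zero--one law, it is measurable with respect to any $\sigma(T,\hU)$ given which they are independent. Hence so is $U=Z-cT$.

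Now take $\hU=Z$. Conditions \eqref{add1}--\eqref{addM} hold, with $f_3+f_4=m_1+u$. This regression does not involve $t$, and $F^{(0)}=F^{(1)}$. Both right-hand sides in \eqref{claim} are therefore zero, and Theorem~5.1 of \cite{YQ} fails for $c\ne0$. So does their Lemma~5.1, since $\E\{M^{(1)}(t)\mid T,Z\}=Z+c(t-T)$ depends on $T$.

Here $\hU(s)=Z+c(s-T)$ has mean $c(s-\frac12)$, so stability fails. The surrogate $Z-cT$ is covered by Corollary~\ref{cor}(i). However, \eqref{obs} does not depend on $c$, so no functional of the observed distribution recovers the effects for all $c$. This ambiguity between a treatment effect and a shift of the factors is familiar from models with many outcomes \cite{WZHO,ZWDF}. A related ambiguity between confounders and mediators appears in \cite{Gh}.

\subsection{Two mediators}

Let $U$ be constant, and let $T\sim\text{Bern}(1/2)$, $G\sim N(0,1)$, $K$ and $V$ be independent. Here $K$ has support $\mathbb{Z}$ and finite variance, and $0\le V<1$. Put
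\[
M^{(1)}(t)=at+K+V,\qquad M^{(2)}(t)=G.
\]
Assumptions~\ref{A1}, \ref{A2}(a), \ref{A3} and conditions \eqref{add1}--\eqref{addM} hold in all three cases below. Assumption~\ref{A2}(b) holds in the first two.

\emph{Stability is also needed for finite $k$.} Take $a=1$, $V$ uniform, $Y(t,\m)=m_1$ and $\hU=\lfloor M^{(1)}\rfloor$. Then $M^{(1)}=\hU+V$ and $F^{(0)}=F^{(1)}$. The formula gives $0$, whereas $\delta(t)=1$.

\emph{The version can matter.} Take $a=1/2$, $Y(t,\m)=0$, and $V$ with density $1+\frac12\cos 2\pi v$. The surrogate $\hU=V$ is stable. The zero function and $\cos(2\pi m_1-\pi t)-\cos2\pi u$ are both continuous additive versions of the regression. For $\delta(0)$ the first gives the true value $0$, and the second gives $-2\,\E\cos2\pi V=-1/2$.

\emph{Pooled overlap is insufficient, even when $\hU=U$.} Take $a=1/2$, $Y(t,\m)=0$ and $V$ uniform on $[0,\frac12)$. Then $\M$ has an everywhere positive density given $U$. The function $(1-t)\operatorname{dist}(m_1,\mathbb{Z}+[0,\frac12])$ is a continuous version of the regression. It gives $1/8$, whereas $\delta(0)=0$.

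\section{Discussion}

Each hypothesis has one role in the proof. Minimality makes the propensity score a function of the covariates and the surrogate within each arm. Consistency of the surrogate identifies the outcome regression, stability supplies the distribution over which to average, and continuity fixes the version. By Section~4.1, stability cannot be checked from the fit of the factor model. In applications it must come from further knowledge, such as a set of mediators on which the treatment is known to have no effect.

\section*{Supplementary Materials}

\subsection*{Proof of Lemma~\ref{lem}}

Let $\PP_s=\PP(\,\cdot\mid T=s)$. By Assumption~\ref{A1}(b), $\PP(T=s\mid X,U,\M(s))=e_s(X,U)$. Hence
\begin{equation}\label{density}
\frac{\dd\PP_s}{\dd\PP}=\frac{e_s(X,U)}{\PP(T=s)}>0\qquad\text{on }\sigma(X,U,\M(s)),
\end{equation}
and the two measures have the same null sets on this $\sigma$-algebra.

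By Assumption~\ref{A1}(a), $U=\varphi(T,X,\hU)$ for a measurable $\varphi$. Thus $U=\varphi(s,X,\hU(s))$ holds $\PP_s$-almost surely, and by \eqref{density} it holds $\PP$-almost surely.

The density \eqref{density} is therefore a function of $(X,\hU(s))$, and it cancels in Bayes' formula when we condition on this pair. So $\M(s)$ has the same conditional distribution given $(X,\hU(s))$ under $\PP$ as under $\PP_s$. Under $\PP_s$ we have $\M(s)=\M$ and $\hU(s)=\hU$, so that distribution is $F^{(s)}$. \qed

\subsection*{Proof of Theorem~\ref{thm}}

By \eqref{stable} and \eqref{density}, the distribution of $(X,\hU)$ has the same null sets under $\PP$, $\PP_0$ and $\PP_1$. The phrase ``almost every $(x,u)$'' is thus unambiguous.

(a) The two parts of Assumption~\ref{A1}(b) give $\xi_t\perp(T,\M(s))\mid X,U$. Integrating out $\xi_t$ and using \eqref{add1}, we obtain
\begin{equation}\label{outcome}
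\E\{Y(t,\M(s))\mid T,\M(s),X,U\}=f_1(t,\M(s),X)+f_2(U).
\end{equation}
Taking $s=t$ on each event $\{T=t\}$ yields $\E(Y\mid T,\M,X,U)=r(T,\M,X,\hU)$. By Assumption~\ref{A3}, $\sigma(T,\M,X,U)=\sigma(T,\M,X,\hU)$, so $r$ is a version of the regression.

Now integrate the two terms of $r$. By stability, $F_{X,\hU}$ is the distribution of $(X,\hU(s))$, which we use for the first term. It is also the distribution of $(X,\hU(t))$, which we use for the second. Lemma~\ref{lem} and \eqref{outcome} give
\begin{align*}
\Psi_r(t,s)&=\E f_1(t,\M(s),X)+\E f_2\big(\varphi(t,X,\hU(t))\big)\\
&=\E f_1(t,\M(s),X)+\E f_2(U)=\theta(t,s).
\end{align*}
Taking differences proves \eqref{claim}.

(b) For almost every $(x,u)$, the two versions $\rho(t,\cdot,x,u)$ and $r(t,\cdot,x,u)$ agree $F^{(t)}_{x,u}$-almost everywhere. Both are continuous, so they agree on the support of $F^{(t)}_{x,u}$. Hence $\Psi_\rho(t,s)=\Psi_r(t,s)=\theta(t,s)$ for $s=t$, and also for $s\neq t$ when the supports coincide. \qed

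\subsection*{Proof of Corollary~\ref{cor}}

(i) Write $\hU=g(X,U)$. The identity $\hU(s)=g(X,U)$ holds $\PP_s$-almost surely, hence $\PP$-almost surely by \eqref{density}. So $\hU$ is stable. Since $\sigma(T,X,\hU)=\sigma(T,X,U)$, Assumption~\ref{A2}(b) shows that both $F^{(s)}_{x,u}$ have support $\mathcal{M}$ for almost every $(x,u)$. Theorem~\ref{thm}(b) applies.

(ii) Given $(T,X,U)$, the mediators are independent and $\hU$ is a tail function of them. By Kolmogorov's zero--one law, $\hU$ is a function of $(T,X,U)$. With Assumption~\ref{A1}(a), this gives $\sigma(T,X,\hU)=\sigma(T,X,U)$, and we conclude as in (i).

(iii) Put $h=f_3-f_1$. By Theorem~\ref{thm}(a), $h(T,\M,X)=f_2(U)-f_4(\hU)$ almost surely. Given $(T,X,U)$, the right-hand side lies in a finite set. By Assumption~\ref{A2}(b) and continuity, $h(T,\cdot,X)$ maps all of $\mathcal{M}$ into that set. It is therefore constant, because $\mathcal{M}$ is connected. Thus, for each $t$ and almost every $(x,u)$, the difference $\rho-r$ does not depend on $\m$. It vanishes $F^{(t)}_{x,u}$-almost everywhere, hence on all of $\mathcal{M}$, and Theorem~\ref{thm}(a) applies. \qed

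\subsection*{Proof of Theorem~\ref{nec}}

Let $Q_s$ be the probability measure $\dd F^{(s)}_{x,u}(\m)\,\dd F_{X,\hU}(x,u)$. For the stated outcomes, the formula for $\zeta(s)$ reads
\[
\E\,\psi(\M(s),X)=\int\psi(\m,x)\,\dd Q_s.
\]
Bounded continuous functions determine a probability measure on a metric space, so the $(\m,x)$-marginal of $Q_s$ is the distribution of $(\M(s),X)$. By Assumption~\ref{A3} and the positivity of $\PP(T=s\mid X,\hU)$, we have $f(s,\m)=u$ almost surely under $Q_s$. Hence $(X,f(s,\M(s)))$ has distribution $F_{X,\hU}$, which is \eqref{stable}. \qed

\end{document}
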